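# Distribution-Free Tempered Overfitting of Laplace and Neural Tangent Kernel Interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that the variance term in the risk of minimum-norm interpolation with the Laplace kernel is at most twice the Bayes risk. The bound holds for every distribution, sample size, bandwidth and dimension, and the constant 2 is optimal. A Matérn kernel admits a distribution-free bound if and only if its smoothness is at most $1/2$. For bounded inputs in fixed dimension, we give a lower bound of the same order for every non-atomic input distribution with constant noise level, and we show that the bias vanishes for Hölder regression functions of exponent above $1/2$. With other constants, the bounds extend to the neural tangent kernels of deep ReLU networks with biases. This establishes the tempered overfitting that had been predicted for these kernels by a Gaussian-design heuristic.

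## 1. Introduction

Many successful predictors fit their training labels exactly, even when the labels are noisy. Belkin, Ma and Mandal [1] observed this for the Laplace kernel $L_\gamma(x,x')=e^{-\gamma|x-x'|}$. Jacot, Gabriel and Hongler [2] showed that wide networks trained to zero loss also act as interpolants, for the neural tangent kernel (NTK). For a kernel $k$ and a sample $(X_j,Y_j)_{j\le n}$ with Gram matrix $K$, the minimum-norm interpolant is

$$
S_n(x)=\sum_{j=1}^n w_j(x)\,Y_j,\qquad w(x)=K^{+}\big(k(X_j,x)\big)_{j\le n}. \tag{1}
$$

Its mean-square risk is the sum of the Bayes risk $R^*$, a bias term $\mathcal B_n$, and a variance term $\mathcal V_n$ caused by the noise.

For local interpolation rules the variance is well understood. Cover [3] showed, under mild conditions, that the nearest neighbor rule has asymptotic risk $2R^*$. Stone's lemma [4] bounds its variance for every distribution, with a constant exponential in the dimension. Belkin, Hsu and Mitra [5] treated simplicial interpolation, and Joshi, Vardi and Srebro [6] treated linear splines and ReLU networks on an interval.

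For kernel interpolation, Rakhlin and Zhai [7] proved that the Laplace kernel is inconsistent in fixed odd dimension when the inputs have a density bounded above and below. Buchholz [8] and Haas et al. [9] extended this to Sobolev kernels and to the NTK. These lower bounds leave open whether the risk stays bounded. Mallinar et al. [10] called overfitting *tempered* when the asymptotic risk is finite but exceeds $R^*$. They predicted this behavior for the Laplace kernel and the ReLU NTK from a non-rigorous formula that treats the kernel eigenfunctions as Gaussian features. Cheng et al. [11] proved such a statement under a sub-Gaussian design assumption. For the actual kernels in fixed dimension, the closest upper bound known to us is that of Barzilai and Shamir [12]. It needs regularity of the eigenfunctions, and it grows like a power of $n$.

The difficulty is that the weights in (1) are signed and nonlocal. Classical stability estimates depend on the separation of the inputs [13, 14], and a random sample can contain arbitrarily tight clusters. We prove an inequality that makes no geometric assumption. If $Q$ is the inverse Laplace Gram matrix of any finite subset of a Hilbert space, then

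$$
\sum_{i\ne j}\Big(\frac{Q_{ij}}{Q_{ii}}\Big)^2\le 2\qquad\text{for every } j. \tag{2}
$$

This is a dimension-free analogue of Stone's lemma, and it gives $\mathcal V_n\le 2R^*$ for every distribution (Theorem 3.4). We then control the bias (Theorem 3.6), prove a lower bound that needs no density (Theorem 3.7), establish sharpness (Section 4), and treat the NTK (Section 5).

The passage from (2) to the risk is Stone's exchangeability argument. In proving (2), we test the interpolation equations against their solution multiplied by a distance weight. Mayboroda and Maz'ya [15] used this idea for polyharmonic equations in arbitrary domains, although we need none of their results. The lower bound uses a decomposition theorem of Grigor'yan, Netrusov and Yau [16].

## 2. Preliminaries

Let $\mathcal X$ be a Borel subset of a separable real Hilbert space. Let $(X,Y),(X_1,Y_1),\dots$ be i.i.d. in $\mathcal X\times\mathbb R$, with $\mathbb EY^2<\infty$. We write $\mu$ for the law of $X$ and set

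$$
f(x)=\mathbb E[Y\mid X=x],\qquad \sigma^2(x)=\operatorname{Var}(Y\mid X=x),\qquad R^*=\mathbb E\,\sigma^2(X).
$$

The symbol $\preceq$ denotes the positive semidefinite order, and $\circ$ denotes the entrywise product.

**Definition 2.1.** A positive semidefinite matrix $L$ with unit diagonal is *admissible* if

$$
G:=2L-L\circ L\succeq0 .
$$

A continuous kernel is admissible if all its Gram matrices are. We write $|c|_G^2=c^\top Gc$. By the Schur product theorem, $G\preceq 2L$.

**Definition 2.2.** Let $0<a\le1$ and $b\ge0$. A symmetric matrix $K$ is an *$(a,b)$-perturbation* of an admissible matrix $L$ if

$$
K\succeq aL,\qquad -bG\preceq K-L\preceq bG .
$$

In that case $K\preceq(1+2b)L$. A kernel is *of Laplace type* if, after multiplication by a positive constant, all its Gram matrices are $(a,b)$-perturbations of those of $L_\gamma$, for fixed $a,b,\gamma$. We always use this normalization, which does not change (1).

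**Lemma 2.3.** *For every probability measure $\pi$ on $(0,\infty)$, the kernel $k=\int L_\gamma\,\pi(d\gamma)$ is admissible. In particular, every Laplace kernel is admissible.*

*Proof.* Any finite set of inputs lies in some $\mathbb R^d$. There $L_\gamma$ has spectral density $c_d\,\gamma(\gamma^2+|\omega|^2)^{-s}$, where $s=(d+1)/2$. Hence $k$ is positive semidefinite, and its diagonal is 1. Moreover,

$$
2k-k^2=\iint\big(L_\gamma+L_{\gamma'}-L_{\gamma+\gamma'}\big)\,\pi(d\gamma)\,\pi(d\gamma').
$$

The spectral density of the integrand is $c_d$ times

$$
\frac{\gamma}{(\gamma^2+|\omega|^2)^s}+\frac{\gamma'}{(\gamma'^2+|\omega|^2)^s}-\frac{\gamma+\gamma'}{((\gamma+\gamma')^2+|\omega|^2)^s}.
$$

This is nonnegative because the last denominator is the largest. ∎

**Remark 2.4.** The lemma covers the following kernels, written as functions of $r=\gamma|x-x'|$.

1. The kernels $e^{-r^\alpha}$ with $0<\alpha\le1$, and $(1+r)^{-\beta}$ with $\beta>0$, which are completely monotone.
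2. The Matérn kernels of smoothness $\nu\le1/2$. The case $\nu=1/2$ is the Laplace kernel. For $\nu<1/2$ the kernel is a constant multiple of $\int_1^\infty e^{-rt}(t^2-1)^{-\nu-1/2}\,dt$.

We also recall the leave-one-out formulas, which follow from block inversion. Let $K$ be the Gram matrix of linearly independent vectors $\varphi_1,\dots,\varphi_N$, and let $Q=K^{-1}$. The squared distance from $\varphi_i$ to the span of the other vectors is

$$
v_i=v_i(K)=1/Q_{ii},
$$

and it is monotone in $K$. The coefficient of $\varphi_j$ in the projection of $\varphi_i$ onto that span is $W_{ij}=-v_iQ_{ij}$. Thus $W_{ij}$ is the weight of label $j$ when input $i$ is predicted from all the others. With $W_{ii}=0$ and $D=\operatorname{diag}(v_i)$, the leave-one-out residuals of a data vector $y$ are

$$
r=(I-W)y=DQy. \tag{3}
$$

## 3. Kernel Interpolation Operators with Noisy Labels

We first prove that the variance is bounded. We then estimate the bias and bound the variance from below.

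**Definition 3.1.** For a ridge parameter $\lambda>0$, put $w(x)=(K+\lambda I)^{-1}(k(X_j,x))_{j\le n}$. For $\lambda=0$, take the limit as $\lambda\downarrow0$. The limit exists and equals the vector in (1), because $(k(X_j,x))_j$ lies in the range of $K$. Set $S_n(x)=\sum_jw_j(x)Y_j$ and

$$
e_n(F)=\sum_jw_j(X)F(X_j)-F(X),\qquad \mathcal B_n=\mathbb E\,e_n(f)^2,\qquad \mathcal V_n=\mathbb E\sum_jw_j(X)^2\sigma^2(X_j).
$$

Conditioning on the inputs gives

$$
\mathbb E\,|S_n(X)-Y|^2=R^*+\mathcal B_n+\mathcal V_n. \tag{4}
$$

If $k$ is strictly positive definite and $\lambda=0$, then $S_n$ averages the labels at repeated inputs and interpolates these averages.

**Lemma 3.2 (Weighted energy inequality).** *Let $L$ be an invertible admissible $N\times N$ matrix. Fix an index $j$ and a vector $c\in\mathbb R^N$, and put*

$$
y=Lc,\qquad p_i=(1-L_{ij})c_i,\qquad \theta=(p^\top Lp)^{1/2}.
$$

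*Then*

$$
\sum_{i\ne j}v_i(L)^2c_i^2+|c|_G^2\;\le\;2y_j^2-(\theta-|y_j|)^2+4\,p^\top y. \tag{5}
$$

*Proof.* Choose unit vectors $\varphi_i\in\mathbb R^N$ with Gram matrix $L$, and define

$$
g=\sum_ic_i\varphi_i,\qquad h=\sum_ip_i\varphi_i,\qquad T=\sum_ic_i\varphi_i\varphi_i^\top,\qquad P=I-\varphi_j\varphi_j^\top .
$$

Then $\langle g,\varphi_j\rangle=y_j$, $\langle g,h\rangle=p^\top y$ and $|h|=\theta$. Also,

$$
T\varphi_j=g-h,\qquad \|T\|_F^2=c^\top(L\circ L)c=2|g|^2-|c|_G^2 .
$$

Since $T$ is symmetric, its block decomposition along $\varphi_j$ and $\varphi_j^\perp$ gives

$$
\|PTP\|_F^2=\|T\|_F^2-2|T\varphi_j|^2+\langle T\varphi_j,\varphi_j\rangle^2 .
$$

Therefore

$$
\|PTP\|_F^2+|c|_G^2=4p^\top y-2\theta^2+\big(y_j-\langle h,\varphi_j\rangle\big)^2\le 4p^\top y-2\theta^2+(|y_j|+\theta)^2 .
$$

The last expression equals the right side of (5).

It remains to bound $\|PTP\|_F$ from below. For $i\ne j$, let $u_i$ be the unit vector that is orthogonal to every $\varphi_m$ with $m\neq i$ and satisfies $\langle u_i,\varphi_i\rangle=\sqrt{v_i}$. Let $(z_i)$ be the Gram–Schmidt orthonormalization of $(\varphi_i)$, in any order that starts with $j$. Then $\langle z_i,\varphi_i\rangle$ is the distance from $\varphi_i$ to the span of its predecessors, so it is at least $\sqrt{v_i}$.

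For $i\neq j$, both $u_i$ and $z_i$ are orthogonal to $\varphi_j$. Hence

$$
\big|\langle PTP,u_iz_i^\top\rangle_F\big|=|u_i^\top Tz_i|=|c_i|\sqrt{v_i}\,\langle\varphi_i,z_i\rangle\ge|c_i|v_i .
$$

The matrices $u_iz_i^\top$ are orthonormal, because the $u_i$ are unit vectors and the $z_i$ are orthonormal. Bessel's inequality now gives $\|PTP\|_F^2\ge\sum_{i\ne j}v_i^2c_i^2$. ∎

**Theorem 3.3 (Leave-one-out bound).** *Let $L$ be invertible and admissible, and fix $j$.*

1. *The leave-one-out weights of $L$ satisfy $\sum_iW_{ij}^2\le2$.*
2. *Those of any $(a,b)$-perturbation $K$ of $L$ satisfy*
$$
\sum_iW_{ij}^2\le C_{a,b}:=2(1+2b)^2\big(1+3\sqrt2\,b\,(1+2b/a)\big)^2 .
$$

*Proof.* Let $\mathbf e_j$ be the $j$-th coordinate vector.

(1) Apply Lemma 3.2 to $c=L^{-1}\mathbf e_j$. Then $y=\mathbf e_j$ and $p^\top y=p_j=0$, so

$$
\sum_iW_{ij}^2+|L^{-1}\mathbf e_j|_G^2\le2. \tag{6}
$$

(2) Put $M=K-L$. By polarization, $|u^\top Mu'|\le b|u|_G|u'|_G$ for all vectors $u,u'$. For any vector $y^0$, let $c^0=L^{-1}y^0$ and $\Delta=K^{-1}y^0-c^0$. Then $K\Delta=-Mc^0$, and hence

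$$
\tfrac a2|\Delta|_G^2\le\Delta^\top K\Delta\le b\,|\Delta|_G\,|c^0|_G .
$$

It follows that

$$
|\Delta|_G\le\frac{2b}a|c^0|_G,\qquad \Delta^\top K\Delta\le\frac{2b^2}a|c^0|_G^2. \tag{7}
$$

Take $y^0=\mathbf e_j$ and $c=K^{-1}\mathbf e_j$. By (6) and (7), $|c|_G\le m:=\sqrt2(1+2b/a)$.

Now apply Lemma 3.2 to $L$ and this $c$, for which $y=\mathbf e_j-Mc$. Since $|\mathbf e_j|_G=1$ and $|p|_G\le\sqrt2\,\theta$, we have

$$
|y_j|\le1+bm,\qquad p^\top y=-p^\top Mc\le\sqrt2\,bm\,\theta .
$$

Inserting the second bound in (5) and maximizing over $\theta$ gives

$$
\sum_{i\ne j}v_i(L)^2c_i^2\le2y_j^2+4\sqrt2\,bm|y_j|+8b^2m^2\le2(1+3bm)^2 .
$$

Finally, for $i\ne j$ we have $W_{ij}=-v_i(K)c_i$ and $v_i(K)\le(1+2b)v_i(L)$. ∎

**Theorem 3.4 (Mean-square boundedness).** *For every admissible kernel, every law of $(X,Y)$ with $\mathbb EY^2<\infty$, every $n\ge1$ and every $\lambda\ge0$,*

$$
\mathcal V_n\le2R^* .
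$$

*For a kernel of Laplace type, $\mathcal V_n\le C_{a,b}R^*$.*

*Proof.* Put $N=n+1$ and $X_N=X$. For $j\ne i$, let $W_{ij}$ be the weight of $Y_j$ in the prediction at $X_i$ from the other $n$ observations, and let $W_{ii}=0$.

Suppose first that $\lambda>0$, and put $t=1/(1+\lambda)$. If $L$ is admissible, then $L'=t(L+\lambda I)$ is invertible, has unit diagonal, and satisfies

$$
2L'-L'\circ L'=t^2G+2t(1-t)L+(1-t)^2I\succeq tG .
$$

Thus $L'$ is admissible. The same inequality shows that $t(K+\lambda I)$ is an $(a,b)$-perturbation of $L'$ whenever $K$ is one of $L$.

The $W_{ij}$ are the leave-one-out weights of these regularized $N\times N$ matrices. Theorem 3.3 therefore gives $\sum_iW_{ij}^2\le C$, where $C=2$ or $C=C_{a,b}$. Letting $\lambda\downarrow0$ extends this to $\lambda=0$. By exchangeability,

$$
\mathcal V_n=\frac1N\,\mathbb E\sum_{j=1}^N\sigma^2(X_j)\sum_{i=1}^NW_{ij}^2\le CR^*. \tag{8}
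$$

∎

From now on $\lambda=0$. For the next lemma, let $k$ be of Laplace type on a subset of the closed unit ball $\mathbb B\subset\mathbb R^d$. Other bounded sets reduce to this case by scaling. The letter $C$ denotes constants depending only on $d,\gamma,a,b$, and on $\alpha$ where it occurs.

We write $\|F\|_\alpha$ for the sum of the supremum norm and the $\alpha$-Hölder constant of $F$. Fix a smooth function $\chi:[0,\infty)\to[0,1]$ equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$, and put $\chi_{z,R}(x)=\chi(|x-z|/R)$.

**Lemma 3.5 (Residual estimates).** *Let $x_1,\dots,x_N$ be distinct inputs with Gram matrix $K$, let $\delta_i=\min\{1,\min_{m\ne i}|x_i-x_m|\}$, and let $r$ be the residual vector (3) of $y$.*

1. *For every $y$,*
$$
|r|^2\le\sum_i r_i^2/\delta_i\le C\,y^\top Qy,\qquad y^\top Qy\le C\sum_iy_i^2/\delta_i .
$$
2. *If $y_i=F(x_i)$ and $1/2<\alpha<1$, then $y^\top Qy\le C\|F\|_\alpha^2\,N^{1-(2\alpha-1)/d}$.*
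3. *If $y_i=\chi_{z,R}(x_i)$, with $z\in\mathbb B$ and $R>0$, then $|r|\le C$.*

*Proof.* The reproducing kernel Hilbert space of $L_\gamma$ on $\mathbb R^d$ is $H^s(\mathbb R^d)$ with $s=(d+1)/2$, up to equivalence of norms [13, Chapter 10]. Let $L$ be the Gram matrix of $L_\gamma$. If $U\in H^s$ takes the values $y_i$ at the inputs, the minimum-norm property gives

$$
a\,y^\top Qy\le y^\top L^{-1}y\le C\|U\|_{H^s}^2. \tag{9}
$$

In parts 1 and 3 we may assume that $d$ is odd, by embedding $\mathbb R^d$ in $\mathbb R^{d+1}$ if necessary. Then $s$ is an integer, and scaling gives $\|\chi_{z,R}\|_{H^s}^2\le C/R$ for $R\le2$.

(1) The functions $\chi_{x_i,\delta_i/4}$ have supports with disjoint interiors. Applying (9) to $U=\sum_iy_i\chi_{x_i,\delta_i/4}$ gives $Q\preceq C\Lambda^{-1}$, where $\Lambda=\operatorname{diag}(\delta_i)$. This is the last claim. It also gives $\|\Lambda^{1/2}Q^{1/2}\|^2\le C$, and so

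$$
\sum_i\delta_i(Qy)_i^2\le C\,y^\top Qy .
$$

Projecting onto the nearest neighbor alone shows that $v_i(L)\le C\delta_i$, and hence $v_i(K)\le C\delta_i$. Since $r_i=v_i(K)(Qy)_i$ and $\delta_i\le1$, the other claims follow.

(2) Extend $F$ to $\mathbb R^d$ with comparable Hölder norm. Differences of mollifications at the scales $2^{-l}$ give a uniformly convergent expansion

$$
F=\sum_{l\ge0}F_l,\qquad \|\partial^\beta F_l\|_\infty\le C_\beta\|F\|_\alpha\,2^{l(|\beta|-\alpha)} .
$$

Choose $\psi\in C_c^\infty(\mathbb R^d)$ with $\sum_{m\in\mathbb Z^d}\psi(\cdot-m)=1$. Let $I_l$ be the set of $m$ such that $\psi(2^lx_i-m)\ne0$ for some $i$. Then $|I_l|\le C\min(N,2^{ld})$.

The function $U_l=F_l\sum_{m\in I_l}\psi(2^l\cdot-m)$ agrees with $F_l$ at the inputs, and its support has volume at most $C2^{-ld}|I_l|$. For integers $t\ge0$, the Leibniz rule gives

$$
\|U_l\|_{H^t}\le C_t\|F\|_\alpha\,2^{l(t-\alpha-d/2)}|I_l|^{1/2}.
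$$

Log-convexity of the Sobolev norms extends this to $t=s$. Since $1/2<\alpha<1$, summing two geometric series gives

$$
\sum_l\|U_l\|_{H^s}\le C\|F\|_\alpha\sum_l2^{l(1/2-\alpha)}\min(N,2^{ld})^{1/2}\le C\|F\|_\alpha N^{1/2-(\alpha-1/2)/d}.
$$

Now apply (9) to $U=\sum_lU_l$.

(3) We may assume $R\le2$, since $\chi_{z,R}=1$ on $\mathbb B$ for all $R\ge2$. If the open ball $\{|x-z|<2R\}$ contains no input, then $y=0$. Otherwise choose $x_j$ in this ball and put $\rho(x)=1-L_\gamma(x,x_j)$.

The function $\rho\chi_{z,R}$ belongs to $H^s$ and is supported within distance $4R$ of $x_j$. Its derivatives of order $m\le s$ are bounded by $C|x-x_j|^{1-m}$. Since $2s=d+1$,

$$
\|\rho\chi_{z,R}\|_{H^s}^2\le C\int_0^{4R}t^{2-2s}\,t^{d-1}\,dt\le CR .
$$

Apply Lemma 3.2 to $c^0=L^{-1}y$. By the Cauchy–Schwarz inequality and (9),

$$
p^\top y=y^\top L^{-1}\big(\rho(x_i)y_i\big)_i\le CR^{-1/2}R^{1/2}=C .
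$$

Hence $\sum_{i\ne j}(v_i(L)c_i^0)^2+|c^0|_G^2\le C$.

The term $i=j$ is also bounded. If $x_j$ is the only input in the ball, then $v_j(L)c_j^0=y_j$. Otherwise $v_j(L)\le CR$, and Cauchy–Schwarz gives

$$
(v_j(L)c^0_j)^2\le v_j(L)\,y^\top L^{-1}y\le C .
$$

Since $v_i(K)\le(1+2b)v_i(L)$, we obtain $|Dc^0|\le C$.

Finally, $r=Dc^0+D\Delta$, where $\Delta=K^{-1}y-c^0$. The vector $D\Delta$ is the residual of the data $K\Delta$. Part 1 and (7) therefore give $|D\Delta|^2\le C\Delta^\top K\Delta\le C$. ∎

**Theorem 3.6 (Convergence of the bias).**

1. *If $k$ is admissible or of Laplace type, and $f$ belongs to its reproducing kernel Hilbert space, then $\mathcal B_n\to0$ for every $\mu$.*
2. *If $k$ is of Laplace type on $\mathcal X\subset\mathbb B$ and $1/2<\alpha<1$, then for every $\mu$,*
$$
\mathcal B_n\le C\|f\|_\alpha^2\,n^{-(2\alpha-1)/d}.
$$
3. *If $k$ is of Laplace type on $\mathcal X\subset\mathbb B$, $d\ge2$, and $\mu$ has a bounded density, then $\mathbb E|e_n(F)|\to0$ for every $F\in L^2(\mu)$.*

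*Proof.* (1) The interpolant of $f$ is its orthogonal projection onto the span of the functions $k(X_j,\cdot)$. Hence

$$
|e_n(f)|\le\|f\|_k\,\min_{j\le n}\|k(X,\cdot)-k(X_j,\cdot)\|_k .
$$

By separability, $X$ lies in the support of $\mu$ almost surely, so $\min_j|X-X_j|\to0$ almost surely. Both classes of kernels are bounded and continuous, so dominated convergence applies.

(2) By exchangeability, $(n+1)\mathcal B_n$ is the expected sum of the squared leave-one-out residuals of $f$ at $n+1$ sample points. A repeated input has residual zero. Every other input has the same residual as it has within the set of distinct inputs. Parts 1 and 2 of Lemma 3.5 now give the bound.

(3) Here $C$ may also depend on the bound on the density. Put $\delta=\min\{1,\min_j|X-X_j|\}$. We have $\mathbb P(\delta\le t\mid X)\le Cnt^d$ for $t<1$. Since $d\ge2$, this gives $\mathbb E[1/\delta\mid X]\le Cn^{1/d}$. By exchangeability and Lemma 3.5(1),

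$$
\mathbb E[e_n(F)^2/\delta]\le C\,\mathbb E[F(X)^2/\delta]\le Cn^{1/d}\|F\|_{L^2(\mu)}^2 .
$$

The open balls of radii $\delta_i/2$ around the inputs are disjoint, so $\sum_i\delta_i^d\le C$. Thus $\mathbb E\delta\le Cn^{-1/d}$. Cauchy–Schwarz now gives $\mathbb E|e_n(F)|\le C\|F\|_{L^2(\mu)}$, uniformly in $n$. Smooth functions are dense in $L^2(\mu)$, and part 2 applies to them. ∎

For the lower bound we use the following case of [16, Theorem 1.1]. There is a constant $\kappa=\kappa(d)>0$ such that, for every non-atomic probability measure $\mu$ on $\mathbb B$ and every integer $m\ge1$, there are annuli

$$
A_l=\{x\in\mathbb B:\ t_l\le|x-z_l|<R_l\},\qquad z_l\in\mathbb B,\quad 0\le t_l<R_l,\quad l=1,\dots,m,
$$

with $\mu(A_l)\ge\kappa/m$, whose doubles $2A_l=\{x\in\mathbb B:\ t_l/2\le|x-z_l|<2R_l\}$ are disjoint.

**Theorem 3.7 (Lower bound).** *Let $k$ be of Laplace type on $\mathcal X\subset\mathbb B$. There are $c>0$ and $n_0$, depending only on $d,\gamma,a,b$, such that*

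$$
\mathcal V_n\ge c\,\inf_x\sigma^2(x)
$$

*for every non-atomic $\mu$ and every $n\ge n_0$.*

*Proof.* The $N=n+1$ sample points are almost surely distinct. By the identity in (8), it suffices to prove that $\mathbb E\|W\|_F^2\ge cN$.

Take $m$ annuli as above. Let $y^l$ be the vector of values of $\chi_{z_l,R_l}-\chi_{z_l,t_l/2}$ at the sample points, omitting the second term if $t_l=0$. This function equals 1 on $A_l$ and vanishes on $\mathbb B\setminus2A_l$. The vectors $y^l$ are therefore orthogonal, and Lemma 3.5(3) gives

$$
|(I-W)y^l|\le C_1
$$

for a constant $C_1\ge1$.

Call $l$ *good* if $A_l$ contains at least $4C_1^2$ sample points. For a good index, $|y^l|\ge2C_1$, and hence $|Wy^l|\ge|y^l|/2$. By orthogonality,

$$
\|W\|_F^2\ge\tfrac14\,\#\{l:\ l\text{ is good}\}.
$$

Choose $m=\lfloor\kappa N/(8C_1^2)\rfloor$, which is positive for $n\ge n_0$. The number of sample points in $A_l$ is binomial with mean at least $8C_1^2$. By Chebyshev's inequality, each index is good with probability at least $1/2$. Thus $\mathbb E\|W\|_F^2\ge m/8\ge cN$. ∎

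**Corollary 3.8 (Tempered overfitting).** *Let $k$ be of Laplace type on $\mathcal X\subset\mathbb B$, let $\mu$ be non-atomic, and let $\sigma^2(x)=\sigma^2>0$. Suppose that $f$ is Hölder of some exponent above $1/2$, or belongs to the reproducing kernel Hilbert space of $k$. Then*

$$
(1+c)\sigma^2\le\liminf_{n\to\infty}\mathbb E|S_n(X)-Y|^2\le\limsup_{n\to\infty}\mathbb E|S_n(X)-Y|^2\le(1+C_{a,b})\sigma^2 .
$$

*For the Laplace kernel the upper bound is $3\sigma^2$.*

*Proof.* Combine (4) with Theorems 3.4, 3.6 and 3.7. ∎

## 4. Sharpness

We now show that neither the constant 2 nor the smoothness threshold $1/2$ can be improved. Both examples are on the real line.

**Proposition 4.1 (Optimal constant).** *For the Laplace kernel and every $n$, the supremum of $\mathcal V_n/R^*$ over all distributions is at least $2(1-2^{-n})$.*

*Proof.* Let $\mu_0$ be uniform on $\{\pm\varepsilon^m:1\le m\le M\}$. Let $X=0$ with probability $\eta$, and let $X$ have law $\mu_0$ otherwise. Let $Y$ be a fair sign when $X=0$, and let $Y=0$ otherwise. Then $R^*=\eta$ and

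$$
\mathcal V_n/R^*\ge(1-\eta)^n\,n\,\mathbb E_0\,w_1(X)^2,
$$

where, under $\mathbb E_0$, we have $X_1=0$ and the points $X,X_2,\dots,X_n$ are i.i.d. with law $\mu_0$.

Consider the event that $X$ is strictly closer to 0 than every $X_j$, $j\ge2$, of the same sign. Its probability does not depend on $\varepsilon$. Apart from ties, each sign that occurs among the $n$ points has exactly one closest point. The probability therefore tends to $2(1-2^{-n})/n$ as $M\to\infty$.

On the line, a Laplace interpolant solves $u''=\gamma^2u$ between inputs and decays at infinity. On this event, $w_1(X)$ thus equals either

$$
e^{-\gamma|X|}\qquad\text{or}\qquad\frac{\sinh\gamma(t-|X|)}{\sinh\gamma t},
$$

where $t\ge|X|/\varepsilon$ is the modulus of the next input on that side. Both expressions tend to 1 as $\varepsilon\to0$. Let $\varepsilon\to0$, then $M\to\infty$ and $\eta\to0$. ∎

**Proposition 4.2 (Optimal smoothness threshold).** *For the Gaussian kernel, and for each Matérn kernel with $\nu>1/2$, there is a distribution on $[0,1]\times\{-1,1\}$ with $f=0$ and $\mathcal V_n=\infty$ for every $n\ge2$.*

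*Proof.* Write the kernel as $\phi(|x-x'|)$, with $\phi(0)=1$. Then $1-\phi(\varepsilon)=o(\varepsilon)$ and $\phi'(1)<0$. When the point 1 is predicted from the inputs $\{0,\varepsilon\}$, the weight of $\varepsilon$ is

$$
w(\varepsilon)=\frac{\phi(1-\varepsilon)-\phi(\varepsilon)\phi(1)}{1-\phi(\varepsilon)^2}\longrightarrow\infty\qquad(\varepsilon\to0).
$$

Choose distinct $\varepsilon_m\in(0,1)$, $m\ge1$, with $w(\varepsilon_m)^2\ge2^m$. Give mass $1/3$ to each of 0 and 1, and mass $2^{-m}/3$ to $\varepsilon_m$. Let $Y$ be an independent fair sign. The disjoint events

$$
\{X=1,\ X_1=\varepsilon_m,\ X_2=\dots=X_n=0\},\qquad m\ge1,
$$

each contribute at least $3^{-n-1}$ to $\mathcal V_n$. ∎

## 5. Application

### 5.1 Deep ReLU networks

Let the inputs lie on the unit sphere, and put $u=\langle x,x'\rangle$. Define

$$
\kappa_0(u)=1-\frac{\arccos u}\pi,\qquad \kappa_1(u)=u\,\kappa_0(u)+\frac{\sqrt{1-u^2}}\pi .
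$$

Consider a fully connected ReLU network with $J\ge1$ hidden layers and bias variance $\beta^2>0$. Its NTK $\Theta_J$ is given by the standard recursion [2], which starts from $\Theta_0=\Sigma_0=u+\beta^2$:

$$
\rho_l=\frac{\Sigma_l}{\Sigma_l(1)},\qquad \Sigma_{l+1}=\Sigma_l(1)\,\kappa_1(\rho_l)+\beta^2,\qquad \Theta_{l+1}=\Theta_l\,\kappa_0(\rho_l)+\Sigma_{l+1}.
$$

**Theorem 5.1 (Tempered overfitting of the NTK).** *The kernel $\Theta_J$ is of Laplace type, with $\gamma=1$ and with $a,b$ depending only on $J$ and $\beta$. Consequently,*

$$
\mathcal V_n\le C(J,\beta)\,R^*
$$

*for every distribution with inputs on a unit sphere of any dimension. In finite dimension, Corollary 3.8 applies to $\Theta_J$.*

*Proof.* Put $\zeta=\sqrt{1-u}$. Let $\mathcal A$ be the algebra of functions that are analytic in the unit disc, continue analytically across every point of the unit circle except 1, and equal a convergent power series in $\zeta$ near $u=1$.

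Write $[F]_m$ for the coefficient of $u^m$ in $F$. If $F\in\mathcal A$ has the expansion $\sum_iF_i\zeta^i$ near 1, singularity analysis [17, Chapter VI] gives

$$
[F]_m=F_1[\zeta]_m+F_3[\zeta^3]_m+O(m^{-7/2}),\qquad [\zeta]_m\sim-\frac{m^{-3/2}}{2\sqrt\pi},\qquad [\zeta^3]_m\sim\frac{3m^{-5/2}}{4\sqrt\pi}. \tag{10}
$$

*The NTK.* The functions $\kappa_0$ and $\kappa_1$ have nonnegative Taylor coefficients with sum 1. Near $u=1$ they are power series in $\zeta$, with

$$
\kappa_0=1-\frac{\sqrt2}\pi\zeta+O(\zeta^3),\qquad \kappa_1=1-\zeta^2+O(\zeta^3).
$$

By induction, $\rho_l$ has nonnegative coefficients with sum 1, and its constant and linear coefficients are positive. Hence $|\rho_l(u)|<1$ whenever $|u|\le1$ and $u\ne1$.

We claim that $\rho_l\in\mathcal A$ and $1-\rho_l=\zeta^2h_l(\zeta)$ near 1, where $h_l$ is analytic and $h_l(0)>0$. This is clear for $l=0$. If it holds for $l$, then $\sqrt{1-\rho_l}=\zeta\sqrt{h_l(\zeta)}$ is analytic in $\zeta$. Together with the bound on $|\rho_l|$, this shows that $\kappa_0(\rho_l)$ and $\kappa_1(\rho_l)$ belong to $\mathcal A$. The expansion of $\kappa_1$ then gives the claim for $l+1$.

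The coefficient of $\zeta$ is zero in each $\Sigma_l$ and negative in each $\kappa_0(\rho_l)$. Therefore $\Theta_J\in\mathcal A$ and

$$
\Theta_J=\Theta_J(1)-\tau\zeta+O(\zeta^2),\qquad\tau>0 .
$$

All Taylor coefficients of $\kappa_0(\rho_0)$ are positive, because $\rho_0(0)>0$ and $\kappa_0$ is not a polynomial. The recursion then gives $[\Theta_J]_m>0$ for every $m$.

*The Laplace kernel.* On the sphere, $L_1=e^{-\sqrt2\zeta}$ and

$$
G=2L_1-L_1^2=1-2\zeta^2+2\sqrt2\,\zeta^3+O(\zeta^4).
$$

Both belong to $\mathcal A$. Since $1-\zeta$ has positive coefficients of every order $m\ge1$, all coefficients of $e^{-t\zeta}$ are positive for $t>0$. Moreover, $G(0)>0$ and

$$
\frac{dG}{du}=2\int_1^2e^{-\sqrt2\,t\zeta}\,dt .
$$

Thus all coefficients of $G$ are positive. By (10), $[G]_m\asymp m^{-5/2}$.

*Comparison.* Put $k=(\sqrt2/\tau)\Theta_J$. The expansion of $k-L_1$ has no term linear in $\zeta$. By (10), $[k-L_1]_m=O(m^{-5/2})$ and $[k]_m/[L_1]_m\to1$. Hence there are $a\in(0,1]$ and $b>0$ such that

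$$
[k]_m\ge a[L_1]_m,\qquad \big|[k-L_1]_m\big|\le b[G]_m\qquad\text{for all }m\ge0 .
$$

These series converge absolutely on $[-1,1]$, and each kernel $\langle x,x'\rangle^m$ is positive semidefinite. The inequalities of Definition 2.2 follow, with constants that do not depend on the dimension. ∎

### 5.2 Classification with label noise

**Corollary 5.2.** *Let $\mu$ have a bounded density on $\mathbb B\subset\mathbb R^d$, where $d\ge2$, and let $h:\mathbb B\to\{-1,1\}$ be any measurable function. Suppose that $Y$ equals $h(X)$, flipped independently with probability $q<1/2$. Then the Laplace interpolant satisfies*

$$
\limsup_{n\to\infty}\mathbb P\big(\operatorname{sign}S_n(X)\ne h(X)\big)\le\frac{8q(1-q)}{(1-2q)^2}.
$$

*Proof.* Here $f=(1-2q)h$ and $R^*=4q(1-q)$. Write $S_n(X)-f(X)=e_n(f)+Z_n$. Theorem 3.6(3) gives $e_n(f)\to0$ in probability, and Theorem 3.4 gives $\mathbb EZ_n^2=\mathcal V_n\le8q(1-q)$. A wrong sign requires $|e_n(f)+Z_n|\ge1-2q$, so Chebyshev's inequality completes the proof. ∎

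## 6. Conclusion

The condition $k^2\preceq2k$ bounds the total leave-one-out influence of each label, whatever the geometry of the inputs. It gives the sharp inequality $\mathcal V_n\le2R^*$ for the Laplace kernel and, after a perturbation argument, a dimension-free bound for ReLU tangent kernels. Together with the bias estimates and the lower bound, this proves tempered overfitting for every non-atomic input distribution with bounded support in $\mathbb R^d$, under the regularity assumption on $f$ in Corollary 3.8.

Some questions remain. The constant 2 is optimal as a bound over all sample sizes and distributions, but we do not know whether the asymptotic factor 3 is optimal for a fixed distribution. We also do not know whether the bias vanishes when both $f$ and $\mu$ are arbitrary. Our bias estimates and lower bound keep the bandwidth fixed, and Theorem 5.1 does not cover networks without biases.
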